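# Propositional Equilibrium Game Logic: A Strict Player Hierarchy up to the Modal μ-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-zero-sum differential game logics $\mathsf{dGL}_{sc}$ and $\mathsf{dGL}_3$ reduce to zero-sum game logic, uniformly in the dynamics and without new variables. This paper determines what happens when players are only assumed to be rational. *Equilibrium game logic* $\mathsf{eGL}_n$ extends Parikh's game logic $\mathsf{GL}$ over Kripke structures to $n$ players with individual goals, and to tests and repetitions that several players can lose together. Its modality states that a player wins in every pure subgame-perfect equilibrium. The union of these logics is proved to be exactly as expressive as the modal μ-calculus. Every player adds expressive power: $\mathsf{GL}<\mathsf{eGL}_2<\mathsf{eGL}_3<\cdots$, already on finite trees. Reducing $\mathsf{eGL}_n$ to zero-sum game logic takes $n\pm O(\log n)$ auxiliary Boolean variables. In contrast, on games without infinite plays, any number of semi-competitive players who share a ranking of the outcomes can be handled with none. For hybrid games, the lower bounds concern reductions that are uniform in the hybrid programs.

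## 1 Introduction

Cars, aircraft and robots that share a space are rarely enemies. Each has its own goal, and a collision is a loss for everyone involved. Differential game logic $\mathsf{dGL}$ [19], like the game logic $\mathsf{GL}$ [18] on which it is built, describes only two players with opposite goals. Butte and Platzer therefore introduced two non-zero-sum logics. In $\mathsf{dGL}_{sc}$ [8], two players behave *semi-competitively*: a player who can win helps the other, and a player who cannot win works against the other. In $\mathsf{dGL}_3$ [9], three players may form coalitions.

Both logics turn out to reduce to the zero-sum logic, and their completeness proofs rest on this. The reductions, called *complementarization* in [8], only redistribute control and recombine goals. They need no new variables and never look inside the dynamics. This leaves a basic question open. Does non-zero-sum reasoning ever add anything to game logic, and does the number of players matter?

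This paper answers the question for subgame-perfect equilibria, with no assumption about how indifferent players choose. Its logic $\mathsf{eGL}_n$ leaves the atomic dynamics uninterpreted, so that an equivalence of formulas is a reduction valid for all dynamics. Every test and repetition names the set of players who lose if it fails or never ends. This is how shared safety objectives are expressed. The main results are:

1. **Expressive completeness.** The union of the logics $\mathsf{eGL}_n$ is exactly as expressive as the modal μ-calculus (Theorem 1). Thus, rational players close the known gap between $\mathsf{GL}$ and the μ-calculus.
2. **Player hierarchy.** Two rational players are more expressive than two adversaries, and $n+1$ players are more expressive than $n$ (Theorem 2).
3. **Cost of complementarization.** For a reduction of $\mathsf{eGL}_n$ to zero-sum game logic, $n+\lceil\log_2 n\rceil+4$ auxiliary Boolean variables suffice, and more than $n-1-\log_2 n$ are necessary (Theorem 3).

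Shared losses alone do not cause the hierarchy. On games without infinite plays, an $n$-player version of semi-competitiveness still reduces to $\mathsf{GL}$ (Proposition 1).

Section 2 discusses related work and Section 3 recalls the zero-sum background. Section 4 defines $\mathsf{eGL}_n$, and Section 5 relates it to zero-sum games. Sections 6 and 7 present expressive completeness and the hierarchy. Full proofs are in the appendix.

## 2 Related Work

Parikh [18] asked whether game logic is as expressive as the modal μ-calculus. Berwanger [5] showed that nested repetitions express parity conditions, an idea reused in Section 6. Berwanger, Grädel and Lenzi [6] answered Parikh's question negatively by proving that the variable hierarchy of the μ-calculus is strict. The lower bounds here do not use their theorem. They come from a counting argument on finite trees, which also gives a short alternative proof that $\mathsf{GL}$ is weaker than the μ-calculus.

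Abou El Wafa and Platzer [1] closed the gap by adding sabotage actions, which store information in the rules of the game. They also showed that the gap disappears in first-order game logic, where variables can store it [2]. The games of $\mathsf{eGL}_n$ have no storage beyond the Kripke structure. The missing information is carried by what the players expect of each other.

Subgame-perfect equilibria of infinite win-lose games were studied by Ummels [20] and by Grädel and Ummels [13], who prove existence and give algorithms based on tree automata. Meunier [17], Flesch and Predtetchinski [12], and Brice, Raskin and van den Bogaard [7] characterize equilibria by zero-sum games between a prover and a challenger. Lemma 1 is a variant of that idea. Rational synthesis [11, 16] and strategy logic [10] also reason about equilibria, but they take the game as the model instead of composing it inside the formula.

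The nearest logics are $\mathsf{dGL}_{sc}$ [8] and $\mathsf{dGL}_3$ [9]. The modality with one goal per player is taken from the former, and operators indexed by players appear in the latter. For their coalition semantics, Butte and Platzer [9] regard $n$ players as essentially no more complex than three. Theorem 2 shows that this does not carry over to propositional equilibrium reasoning.

## 3 Preliminaries

A *Kripke structure* consists of a set of states of any cardinality, a relation for each atomic game $a$, and a set of states for each proposition $p$. The set of $a$-successors of $s$ is written $s[a]$. Formulas are *equivalent* if they hold in the same states of every Kripke structure. Between logics, $<$ means strictly less expressive.

**Definition 1 ($\mathsf{GL}$ syntax).** Games and formulas are given by

$$\alpha,\beta::=a\mid {?P}\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^d\mid\alpha^*\qquad\quad P,Q::=p\mid\neg P\mid P\wedge Q\mid\langle\alpha\rangle P .$$

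Angel picks successors, resolves choices and decides whether to repeat. She loses if she has no successor or fails a test. The dual operator exchanges her role with that of Demon, and $\alpha\cap\beta$ abbreviates Demon's choice $(\alpha^d\cup\beta^d)^d$. An infinite play is lost by the owner of the outermost repetition that is repeated forever. The formula $\langle\alpha\rangle P$ holds iff Angel has a winning strategy with goal $P$. This agrees with the usual fixpoint semantics [14, Theorem 1].

The logic $\mathsf{GL}[b]$ adds $b$ Boolean *ghost variables*. Each ghost $z$ is a formula and has games $z:=0$ and $z:=1$. Ghosts are initially $0$, and atomic games leave them unchanged.

Formulas of the modal μ-calculus $\mathsf L_\mu$ are used in the following standard form.

**Fact 1 (Evaluation game [21]).** *From an $\mathsf L_\mu$ sentence $\varphi$ one can compute a finite set $V$, a vertex $q_0\in V$, priorities $\Omega:V\to\{0,\dots,K\}$, and for each vertex a label that is a literal or has the form $q'\vee q''$, $q'\wedge q''$, $\langle a\rangle q'$ or $[a]q'$, such that $\varphi$ holds in $s$ iff Verifier wins the following game from $(s,q_0)$. Verifier moves at $\vee$ and $\langle a\rangle$, and Refuter at $\wedge$ and $[a]$. A player without a move loses. Verifier wins at a literal iff it is true, and wins an infinite play iff the greatest priority seen infinitely often is even.*

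## 4 Equilibrium Game Logic

The players form the set $N=\{0,\dots,n-1\}$. The outcome of a play is its *loser set* $L\subseteq N$, and all other players win.

### 4.1 Equilibrium Play

Each player wants to win and has no preference about the others. A *profile* $\sigma$ chooses a move after every finite history at which somebody has to decide. It is an *equilibrium* if no player who loses under $\sigma$ from some history can win from that history by changing only their own moves, possibly infinitely many. So equilibria are always pure and subgame-perfect.

**Fact 2 (Existence [13, 20]).** *Every turn-based game on a finite or infinite graph with finitely many players and Borel win-lose objectives has an equilibrium.*

There may be several equilibria with different outcomes. A guarantee that relies on rationality alone has to cover all of them.

### 4.2 Syntax

**Definition 2 ($\mathsf{eGL}_n$ syntax).** Games and formulas are given by

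$$\alpha,\beta::=a_i\mid {?_LP}\mid\alpha\cup_i\beta\mid\alpha;\beta\mid\alpha^{*i,L}$$

$$P,Q::=p\mid\neg P\mid P\wedge Q\mid\langle\alpha\rangle_i(P_0,\dots,P_{n-1})$$

where $i\in N$ and $L\subseteq N$, and $i\in L$ is required in repetitions.

In a game, the index $i$ names the player in control. The set $L$ names the players who lose if the test fails or the repetition never ends. The game $!L\equiv{?_L\bot}$ ends the play with loser set $L$, and $\mathsf{skip}\equiv{?_\emptyset\top}$ does nothing.

*Example 1.* Angel ($A$) and Demon ($D$) approach a one-lane bridge from opposite sides. Whoever turns back loses, and if both drive on they crash:

$$!\{A\}\ \cup_A\ \big(!\{D\}\cup_D\ !\{A,D\}\big).$$

Once Angel drives on, Demon loses either way, so he might cause the crash. All three outcomes occur in equilibria. Now give Demon a detour $!\emptyset$ as a third option. The crash is no longer credible, and Angel wins in every equilibrium. Whether *Angel* can lose thus reveals whether *Demon* can lose. The constructions below exploit this flow of information between players.

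### 4.3 Semantics

Fix goals $P_0,\dots,P_{n-1}$. A *position* $(s,\gamma)$ consists of a state and the list of games still to be played. The empty list is $\varepsilon$. The positions that can follow a given one are its *children*.

| Position | Effect |
|---|---|
| $(s,\varepsilon)$ | The play ends. The losers are the $j$ with $P_j$ false in $s$. |
| $(s,a_i\gamma)$ | Player $i$ picks $(t,\gamma)$ with $t\in s[a]$. If there is none, the play ends with loser set $\{i\}$. |
| $(s,(?_LP)\gamma)$ | If $P$ holds in $s$, play continues at $(s,\gamma)$. Otherwise it ends with loser set $L$. |
| $(s,(\alpha\cup_i\beta)\gamma)$ | Player $i$ picks $(s,\alpha\gamma)$ or $(s,\beta\gamma)$. |
| $(s,(\alpha;\beta)\gamma)$ | Play continues at $(s,\alpha\beta\gamma)$. |
| $(s,\rho\gamma)$ with $\rho=\alpha^{*i,L}$ | Player $i$ picks $(s,\gamma)$ or $(s,\alpha\rho\gamma)$. |

Only finitely many lists arise from a given game. An infinite play has a unique shortest list that occurs infinitely often. This list begins with the outermost repetition $\alpha^{*i,L}$ that is repeated forever, and the loser set of the play is $L$. These objectives are Borel, so Fact 2 applies.

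**Definition 3 ($\mathsf{eGL}_n$ semantics).** The formula $\langle\alpha\rangle_i(P_0,\dots,P_{n-1})$ holds in $s$ iff player $i$ wins in every equilibrium from $(s,\alpha)$. The other connectives are as usual.

Adding an idle player with goal $\top$ embeds $\mathsf{eGL}_n$ in $\mathsf{eGL}_{n+1}$. The logic $\mathsf{GL}$ is the fragment of $\mathsf{eGL}_2$ with complementary goals and singleton loser sets, where duals exchange the two indices. Indeed, every play then has exactly one loser, so the winner of an equilibrium has a winning strategy.

## 5 $\mathsf{eGL}_n$ Properties and Relation to Zero-sum $\mathsf{GL}$

Equilibria can be checked by a zero-sum game with additional memory. A *claim* is a pair $(j,C)$ with $j\in C\subseteq N$. It asserts that its *target* $j$ loses and that nobody outside $C$ does.

**Definition 4 (Claim game).** Prover and Challenger build a play while maintaining a claim $(j,C)$. Whenever a player $i$ has to pick a child:

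1. Prover replaces $C$ by a subset that contains $j$, possibly $C$ itself.
2. If now $i\in C$, Challenger may *challenge*. He then picks any child, and the claim becomes $(i,N)$.
3. If there is no challenge, Prover picks the child.

Prover wins a play with loser set $L$ iff both of the following hold:

- (i) If the target is eventually a constant $j$, as it is in every finite play, then $j\in L$.
- (ii) If there are finitely many challenges, then $L$ is contained in the final set $C$.

**Lemma 1 (Claims).** *Prover wins from a position with claim $(j,C)$ iff some equilibrium from that position has a loser set $L$ with $j\in L\subseteq C$.*

This identifies the information that replaces a winning region. A *family* is a set of subsets of $N$ that contains $\emptyset$ and is closed under union. Write $\mathrm{gen}(\dots)$ for the least family containing the given sets, and $d_n$ for the number of families on $n$ players. In particular, $d_1=2$. The *join* of families is the least family containing them all.

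The *value* $\mathrm{val}(s,\gamma)$ is the family generated by the loser sets of the equilibria from $(s,\gamma)$. Player $i$ *can lose* at a position if $i$ belongs to a member of its value. By Lemma 1, the value and the set of winning claims determine each other: $C$ belongs to the value iff $(j,C)$ is winning for every $j\in C$.

Values obey the following form of backward induction with ties (compare [3]).

**Lemma 2 (Backward Induction).** *Suppose player $i$ has to pick a child, and let $U$ be the join of the values of the children. If $i$ can lose at every child, the position has value $U$. Otherwise its value consists of the members of $U$ that omit $i$.*

Two special cases will be needed.

- The game $\mathsf{del}_i(\beta)\equiv\beta\cup_i{!\emptyset}$ deletes from the value of $\beta$ all members containing $i$. For a set $X$ of players, $\mathsf{del}_X$ does this for each $i\in X$.
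- For $i\in L$, the game $\mathsf{add}_{i,L}(\beta)\equiv\beta\cup_i{!L}$ adds the generator $L$ if $i$ can lose in $\beta$. Otherwise it leaves the value unchanged.

*Remark 1.* The logic can also state that *some* equilibrium lets all players in $X$ win. Such an equilibrium with a nonempty loser set exists iff somebody can lose in $\mathsf{del}_X(\alpha)$. One without losers exists iff some play has no losers: follow that play, and use Fact 2 after deviations. This last condition is expressed by giving one player all decisions, all nonempty loser sets and the conjunction of the goals.

Fixing how ties are broken can remove most of this information. List the subsets of $N$ as $L_1,L_2,\dots$, with subsets before their supersets. Call the players *semi-competitive* for this ranking if each prefers winning to losing, prefers earlier outcomes when winning, and prefers later outcomes when losing. For two players, these are the preferences of $\mathsf{dGL}_{sc}$.

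**Proposition 1 (Semi-Competitive Complementarization).** *Fix such a ranking and an $n$-player game whose tests and goals are $\mathsf{GL}$ formulas. For each $L\subseteq N$ there is a $\mathsf{GL}$ formula that, in every state from which the game has no infinite play, holds iff backward induction by semi-competitive players yields $L$.*

Without a rule for ties, the claim game still gives a reduction, at the price of storing the claim.

**Lemma 3 (Complementarization with Ghosts).** *Every $\mathsf{eGL}_n$ formula can be effectively translated to an equivalent formula of $\mathsf{GL}[n+\lceil\log_2n\rceil+4]$.*

## 6 Expressive Completeness

The obstacle to playing the evaluation game of Fact 1 inside a repetition is that the current vertex is forgotten at the end of each round. The following construction makes the equilibrium remember it.

The players are Demon $D$, Angel $A$, and one player for each vertex in $V$. Let $W=V\cup\{A\}$. For $h\in W$, let $\mathsf{only}(h)$ be the sequential composition of the games $\mathsf{skip}\cup_r{!\emptyset}$ for all $r\in W\setminus\{h\}$. Each of these players can stop the game and win, so none of them lets it continue while expecting to lose. One move of the evaluation game is described as follows.

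| Label of $q$ | $\mathsf{step}(q)$ |
|---|---|
| literal $\ell$ | $?_\emptyset\ell;\ !N$ |
| $q'\vee q''$ | $\mathsf{only}(q')\cup_A\mathsf{only}(q'')$ |
| $q'\wedge q''$ | $\mathsf{only}(q')\cup_D\mathsf{only}(q'')$ |
| $\langle a\rangle q'$ | $a_A;\ \mathsf{only}(q')$ |
| $[a]q'$ | $?_NE_a;\ a_D;\ \mathsf{only}(q')$ |

Here $E_a\equiv\langle a_A\rangle_A(\top,\dots,\top)$ says that an $a$-successor exists. Put

$$\mathsf{visit}(q)\equiv{!\{D,q\}}\ \cup_D\ \Big(\mathsf{only}(A);\ \big(!\{D,A\}\cup_D\mathsf{step}(q)\big)\Big).$$

Let $B_k$ be Angel's choice among $!\emptyset$ and the games $\mathsf{visit}(q)$ with $\Omega(q)=k$. With $M_k=N$ for even $k$ and $M_k=\{A\}$ for odd $k$, define

$$G_{-1}\equiv\mathsf{skip},\qquad G_k\equiv G_{k-1};(B_k;G_{k-1})^{*A,M_k},\qquad\Gamma_\varphi\equiv\mathsf{only}(q_0);G_K .$$

The rules allow Angel to visit any vertex after $\mathsf{only}(q)$. However, an equilibrium that makes Demon lose needs another player to lose with him, and all candidates except $q$ have just declined to stop the game. So such an equilibrium has to continue with $\mathsf{visit}(q)$.

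**Theorem 1 (Expressive Completeness).** *Over Kripke structures, $\bigcup_n\mathsf{eGL}_n$ and the modal μ-calculus are equally expressive, with effective translations in both directions. In particular, every $\mathsf L_\mu$ sentence satisfies*

$$\varphi\ \leftrightarrow\ \neg\langle\Gamma_\varphi\rangle_D(\top,\dots,\top).$$

Known results on the μ-calculus [15, 21] now transfer.

**Corollary 1 (Decidability and Characterization).** *Validity in $\bigcup_n\mathsf{eGL}_n$ is decidable. This logic defines exactly the bisimulation-invariant properties of monadic second-order logic.*

## 7 Player Hierarchy

Theorem 1 uses more players for larger formulas. This section shows that no fixed number suffices, and that each single player matters. The reason is that $n$ players can compute with $2d_{n-1}$ different values, whereas $n-1$ players have at most $d_{n-1}$. A factor of two turns out to be enough for a separation.

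Fix $n\ge2$, and let $d=d_{n-1}$ and $m=2d$. Let $\mathcal G$ consist of $\{0\}$ and the nonempty subsets of $N\setminus\{0\}$. The subsets of $\mathcal G$ generate exactly $m$ families, because one chooses a family on $N\setminus\{0\}$ and whether to add $\{0\}$. List them as $U_0,\dots,U_{m-1}$, with each family before those that properly contain it, starting with

$$U_0=\mathsf{ff}=\{\emptyset\},\qquad U_1=\mathsf{tt}=\{\emptyset,\{0\}\}.$$

Indices are added modulo $m$.

Consider finite trees with propositions $p_{kl}$ and atomic games $a^x,b^y$, where $0\le k,l,x,y<m$. All other symbols are interpreted as empty. A tree is identified with its root, and its successors are its immediate subtrees. Define a family $\mathrm{ev}(t)$ by recursion on the height. Say that a set of trees *reaches* $k$ if it contains a tree $t'$ with $\mathrm{ev}(t')\supseteq U_k$. Then $\mathrm{ev}(t)$ is the join of all $U_{x+y}$ such that, for some $k$ and $l$,

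$$p_{kl}\text{ holds in }t,\qquad t[a^x]\text{ reaches }k,\qquad t[b^y]\text{ reaches }l. \tag{1}$$

A leaf evaluates to $U_0$. Every $U_x$ occurs: take a root labelled $p_{00}$ with one leaf as $a^x$-successor and one as $b^0$-successor.

**Lemma 4 (Definability).** *There is an $\mathsf{eGL}_n$ formula $H_n$ that holds in a finite tree $t$ iff $\{0\}\in\mathrm{ev}(t)$. It has one modality and one repetition, and its game has no infinite play on finite trees.*

The *observables* of a formula are the following functions on finite trees:

- the truth values of all its subformulas, including tests and goals;
- for each modality and each list $\gamma$ arising from its game, the function $g_\gamma(t)=\mathrm{val}(t,\gamma)$.

For $\mathsf{GL}[b]$, an observable records the result for each of the $2^b$ ghost valuations. The *width* of a formula is the greatest number of values taken by one observable. It is at most $2$ in $\mathsf{GL}$, at most $2^{2^b}$ in $\mathsf{GL}[b]$, and at most $d_{n-1}$ in $\mathsf{eGL}_{n-1}$.

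**Lemma 5 (Width Bound).** *No formula of width at most $d_{n-1}$ agrees with $H_n$ on all finite trees.*

A formula may have arbitrarily many observables, so its total information about a tree is unbounded. The proof uses that each subgame depends on its continuation through only one observable. It follows the structure of the formula and constructs two sets of trees that no observable tells apart, although $\mathrm{ev}$ does.

**Theorem 2 (Player Hierarchy).** *Over Kripke structures,*

$$\mathsf{GL}<\mathsf{eGL}_2<\mathsf{eGL}_3<\cdots<\mathsf L_\mu ,$$

*and every separation holds already on finite trees.*

The same lemma shows that Lemma 3 is nearly optimal. Each player costs about one ghost variable.

**Theorem 3 (Cost of Complementarization).** *For $n\ge2$, the least $b$ such that every $\mathsf{eGL}_n$ formula is equivalent to a $\mathsf{GL}[b]$ formula satisfies*

$$n-1-\log_2n\ <\ b\ \le\ n+\lceil\log_2n\rceil+4 .$$

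A *hybrid instance* is a Kripke structure on the valuations of real variables. Its atomic games are reachability relations of hybrid programs, and its propositions are defined in real arithmetic. An equivalence that holds in all hybrid instances is a sound axiom schema for hybrid games.

**Corollary 2 (Hybrid Schemata).** *The separations of Theorem 2 and the bounds of Theorem 3 remain true if equivalence is required only in all hybrid instances.*

In particular, two rational players with shared tests admit no complementarization schema without new variables. This does not separate first-order logics, in which a fresh real variable can store all the ghosts.

## 8 Conclusion

Equilibrium reasoning with shared losses extends propositional game logic to exactly the modal μ-calculus, and the number of players divides that logic into a strict hierarchy. The variable-free reductions of $\mathsf{dGL}_{sc}$ and $\mathsf{dGL}_3$ therefore do not extend to rational play in general. A uniform reduction that relies on rationality alone needs about one bit of memory per player.

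Two questions remain open here. Theorem 1 uses repetitions that all players lose together, while Theorem 2 needs only shared tests. Can Theorem 1 also do without such repetitions? Secondly, no proof calculus has been given. Lemma 2 suggests the axioms for choice, but a complete calculus that stays within a fixed $\mathsf{eGL}_n$ would also need a suitable rule for repetition.

## Appendix

### Proof of Lemma 1

Let $\sigma$ be an equilibrium as in the statement. Prover maintains the invariant $j\in L\subseteq C$, where $(j,C)$ is the current claim and $L$ is the loser set of $\sigma$ from the current history. She always shrinks $C$ to $L$ and moves as $\sigma$ does. A challenge at a position of $i$ then requires $i\in L$. As $i$ has no winning deviation, $i$ also loses under $\sigma$ from whichever child Challenger picks. So the invariant holds for the new claim $(i,N)$.

If there are finitely many challenges, the play eventually follows $\sigma$, and the invariant gives (i) and (ii). Suppose there are infinitely many and the target is eventually $j$. Then from some history on, only $j$ departs from $\sigma$, and $j$ loses under $\sigma$ from that history. Hence $j$ loses the play, which gives (i).

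Conversely, fix a winning strategy of Prover. Define $\sigma$ while marking histories, and attach to each marked history a partial play of the claim game that follows her strategy.

- The initial history is marked, and forced moves preserve marks.
- At a marked history where $i$ decides, let Prover shrink $C$. Let $\sigma$ pick the child she would pick if unchallenged, and mark it.
- If $i\in C$ after shrinking, also mark every other child, regarding it as reached by a challenge.

On each maximal unmarked subtree, let $\sigma$ be an equilibrium given by Fact 2.

Take a marked history, and let $L$ be the loser set of $\sigma$ from there. The corresponding claim play has no further challenges. By (ii), $L$ is contained in every set $C$ along its remainder, and by (i), $L$ contains the target. At the initial history, this is the required property of $L$.

Now let $i\in L$ deviate from the marked history. The first departure from $\sigma$ happens where $i\in C$, so it is a legal challenge and makes $i$ the target. Since $C$ always contains the target, every later departure is a legal challenge too. The resulting play thus follows Prover's strategy, and its target is eventually $i$. By (i), player $i$ still loses. So $\sigma$ is an equilibrium. ∎

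### Proof of Lemma 2

By Definition 4, Prover wins with $(j,C)$ iff there is a set $C'$ with $j\in C'\subseteq C$ such that

- $(j,C')$ is winning at some child, and
- $i\notin C'$, or $(i,N)$ is winning at every child.

By Lemma 1, enlarging the set of a winning claim keeps it winning, and $(i,N)$ is winning iff $i$ can lose. If $i$ can lose at every child, the winning claims are therefore those that win at some child. These are the claims of $U$. Otherwise, $(j,C)$ wins iff $j\ne i$ and $(j,C\setminus\{i\})$ wins at some child. These are the claims of the members of $U$ that omit $i$. ∎

### Proof of Proposition 1

Consider only positions without infinite plays. Preferences are strict and there are finitely many outcomes, so backward induction assigns each such position a unique outcome. By induction on $k$, construct for every list $\gamma$ a formula $F_{k,\gamma}$ stating that $(s,\gamma)$ has outcome $L_k$. Call a position *early* if its outcome has an index below $k$. This is expressed by $E_\gamma=\bigvee_{l<k}F_{l,\gamma}$.

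At a position of $i$ that is not early, player $i$ picks the best child among those that are not early. Among the outcomes of index at least $k$, the outcome $L_k$ is the best for $i$ if $i\notin L_k$, and the worst if $i\in L_k$. In the first case, the position has outcome $L_k$ iff some child that is not early does. In the second, it has outcome $L_k$ iff all such children do.

Translate the game accordingly.

- Give the operators of player $i$ to Angel if $i\notin L_k$, and to Demon otherwise.
- After each decision, let the mover pass the test $\neg E_\delta$, where $\delta$ is the list just reached.
- Make $?_LP$ Demon's test if $L=L_k$, and Angel's test otherwise.
- Let Angel's goal state that exactly the players in $L_k$ miss their goals.

Dead ends are treated correctly. If $i\in L_k$ and the outcome $\{i\}$ is not early, then $L_k=\{i\}$, since subsets come first. If $i\notin L_k$, Angel is stuck and the outcome is not $L_k$.

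Let $F_{k,\gamma}$ state that $E_\gamma$ fails and that Angel wins the translation of $\gamma$. Well-founded induction on positions shows that it is correct. ∎

### Proof of Lemma 3

The translation $\flat$ lets Angel play Prover and Demon play Challenger. The ghosts store the claim $(j,C)$, a number $f\in\{0,1,2\}$, and two bits $u,g$. This takes $n+\lceil\log_2n\rceil+4$ bits. Conditionals are built from tests and choices, and any update of the ghosts can be programmed by case distinction. The loop $\mathsf{while}_A(R,\beta)$ is $(?R;\beta)^*;?\neg R$, and $\mathsf{while}_D(R,\beta)$ is $(\mathsf{while}_A(R,\beta^d))^d$. Both repeat $\beta$ as long as $R$ holds. The index names the player who loses if this goes on forever.

A challenge has *level* $2$ if it changes the target, and level $1$ otherwise. Let $\mathsf{shrink}$ be Angel's choice of the new set $C$. Let $\mathsf{chal}_i$ replace $f$ by the maximum of $f$ and the level of a challenge at a position of $i$, and then set the claim to $(i,N)$. Define

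$$\mathsf{move}_i(\beta)\equiv\mathsf{shrink};\big(\beta\cap((?\,i\in C)^d;\mathsf{chal}_i;\beta^d)\big),$$

$$\mathsf{dec}_i\equiv\mathsf{move}_i(u:=0\cup u:=1),\qquad\mathsf{end}_L\equiv{?(j\in L\subseteq C)};(?\bot)^d .$$

Games are translated as follows:

- $(a_i)^\flat$ is "if $\langle a\rangle\top$ then $\mathsf{move}_i(a)$ else $\mathsf{end}_{\{i\}}$".
- $(?_LP)^\flat$ is "if $P^\flat$ then $?\top$ else $\mathsf{end}_L$".
- $(\alpha\cup_i\beta)^\flat$ is $\mathsf{dec}_i$ followed by "if $u$ then $\alpha^\flat$ else $\beta^\flat$".
- $(\alpha;\beta)^\flat$ is $\alpha^\flat;\beta^\flat$.
- $(\alpha^{*i,L})^\flat$ is $\mathsf{dec}_i;\pi_0;\pi_1;\pi_2$.

In the last case, let $R_c\equiv(u\wedge f=c)$ and

$$\beta_c\equiv f:=0;\ \alpha^\flat;\ \mathsf{dec}_i;\ g:=\big(f=2\vee(j\in L\wedge(f=1\vee L\subseteq C))\big);\ f:=\max(f,c),$$

$$\pi_c\equiv\mathsf{while}_D\big(R_c,\ \beta_c;\mathsf{while}_A(R_c\wedge\neg g,\ \beta_c)\big).$$

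Ignore moves that lose at once by disobeying a condition. By induction on games, the plays of the translation mirror those of the claim game. Moreover, a completed run of $\alpha^\flat$ changes $f$ to the maximum of its old value and the levels of the challenges during that run. For repetitions, the phase number $c$ remembers the old value while $f$ is reused. Between rounds $f$ never decreases, so the three phases together repeat the body until $u=0$.

Finite plays have the same winner in both games. In an infinite play, consider the outermost repetition $\alpha^{*i,L}$ that is repeated forever. Its translation eventually stays in one phase $\pi_c$. Angel wins iff infinitely many of its rounds set $g$ to true, since otherwise the inner loop runs forever. This happens iff one of the following holds:

- the target changes infinitely often;
- the final target lies in $L$, and there are infinitely many challenges;
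- the final target lies in $L$, there are finitely many challenges, and $L$ is contained in the final $C$.

This is exactly Prover's winning condition.

Finally, $\flat$ commutes with Boolean connectives and translates $\langle\alpha\rangle_i(P_0,\dots,P_{n-1})$ to

$$\neg\langle(j,C,f):=(i,N,0);\ \alpha^\flat\rangle F,$$

where $F$ states that $j\in\{r:\neg P_r^\flat\}\subseteq C$. Every ghost is written before it is read, so the truth of a translated formula does not depend on the current ghost values. Tests and goals can therefore reuse the ghosts. Correctness follows from Lemma 1 by induction on formulas. ∎

### Proof of Theorem 1

**From $\mathsf{eGL}_n$ to $\mathsf L_\mu$.** Apply Lemma 3. Then apply the usual fixpoint translation of game logic, keeping one formula for each ghost valuation. A repetition becomes a simultaneous least fixpoint of finitely many positive equations. This is expressible in $\mathsf L_\mu$ by the Bekić principle [4].

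**If Demon loses in some equilibrium $\sigma$ of $\Gamma_\varphi$ from $s$, then $\varphi$ holds in $s$.** Call a history or play *available* if all players other than Demon follow $\sigma$ along it. Demon loses every available play, since otherwise he would have a winning deviation. The only loser sets of $\Gamma_\varphi$ that contain $D$ are $N$ and the sets $\{D,h\}$ with $h\in W$. In particular, the test $?_NE_a$ keeps Demon from getting stuck alone.

(†) *From an available history at the start of $\mathsf{only}(h)$, the play of $\sigma$ passes through $\mathsf{only}(h)$ and has loser set $\{D,h\}$.*

Indeed, Demon loses this play, so nobody stops it with $!\emptyset$. Each $r\in W\setminus\{h\}$ could have stopped it and won, so each of them wins. As $W\setminus\{h\}$ is nonempty, only $\{D,h\}$ remains.

Consider an available history at the start of $\mathsf{only}(q)$ with $q\in V$. After $\mathsf{only}(q)$, the play of $\sigma$ must reach some $\mathsf{visit}(r)$. Otherwise it would end without losers, because every round of every repetition begins with some $B_k$. The state has not changed at this point. If $\sigma$ now entered $\mathsf{only}(A)$, then (†) would give both $\{D,A\}$ and $\{D,q\}$ as its loser set. So it ends with $!\{D,r\}$, and (†) gives $r=q$.

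From here Demon can deviate into $\mathsf{only}(A)$, which $\sigma$ passes by (†), and can then enter $\mathsf{step}(q)$. The resulting history is available.

This yields a strategy for Verifier. At $(t,q)$, she keeps an available history that ends at the start of $\mathsf{step}(q)$ in state $t$. She copies Angel's move under $\sigma$, and lets Demon copy Refuter's move. The argument above extends the history to the next $\mathsf{step}$.

Every play of this strategy corresponds to an available play, which Demon loses. So it ends neither in a false literal nor with Verifier stuck. If it is infinite, let $(B_k;G_{k-1})^{*A,M_k}$ be the outermost repetition that is repeated forever. Then $k$ is the greatest priority visited infinitely often, and $D\in M_k$ shows that $k$ is even. Hence Verifier wins.

**If $\varphi$ holds in $s$, then Demon loses in some equilibrium.** By Lemma 1, it suffices that Prover wins with claim $(D,N)$.

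From the start of $G_K$, and from the end of any $B_l$ in it, Angel can reach the end of $G_K$, and also a copy of any desired $B_k$, without entering another of these blocks first. This follows by induction on $K$: smaller indices are reached within the current or next copy of $G_{K-1}$, and $B_K$ or the end is reached by leaving that copy.

Fix a winning strategy of Verifier. Prover simulates it as follows.

- At the start of $\mathsf{only}(q)$, she shrinks $C$ to $\{D,q\}$, passes through, and steers Angel to $\mathsf{visit}(q)$. No challenge is possible on the way.
- There she would pick $!\{D,q\}$. She wins unless Challenger challenges and enters $\mathsf{only}(A)$, which resets the claim to $(D,N)$.
- She then shrinks $C$ to $\{D,A\}$, passes through, and would pick $!\{D,A\}$. She wins unless Challenger challenges and enters $\mathsf{step}(q)$ with claim $(D,N)$.
- If Angel moves in $\mathsf{step}(q)$, Prover shrinks $C$ to $\{D,q'\}$ for Verifier's next vertex $q'$ and copies Verifier's move. If Demon moves, she keeps $C=N$ and counts the resulting move as Refuter's, whoever makes it.

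If the simulated play ends, it does so at a true literal or with Refuter stuck. The loser set is then $N$ and the claim is $(D,N)$, so Prover wins. If it is infinite, there are infinitely many challenges and the target is always $D$. The greatest recurring priority is even, so the loser set is $N$, and Prover wins again. ∎

### Proof of Lemma 4

The formula is $H_n\equiv\neg\langle\rho\rangle_0(\bot,\top,\dots,\top)$, where $\rho=\alpha^{*0,\{0\}}$ and $\alpha$ is constructed below. The *value of a game* $\beta$ at $t$ means $\mathrm{val}(t,\beta\rho)$, so $\mathsf{skip}$ has value $\mathrm{val}(t,\rho)$. It will be shown by induction on the height that $\mathrm{val}(t,\rho)=\mathrm{ev}(t)$. All values are computed by Lemma 2.

*Boolean operations.* The games $!\{0\}$ and $!\emptyset$ have values $\mathsf{tt}$ and $\mathsf{ff}$. On these two values, $\cup_0$ computes conjunction and $\cup_1$ computes disjunction. The game $?_\emptyset p;!\{0\}$ computes the truth value of $p$.

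Suppose $\beta$ has value $\mathsf{tt}$ or $\mathsf{ff}$ at every $a$-successor. Then $\mathsf{del}_1(a_1;\beta)$ has value $\mathsf{tt}$ if $\beta$ has value $\mathsf{tt}$ at some successor, and value $\mathsf{ff}$ otherwise. The deletion takes care of the case without successors.

*Reading.* Let $\mathsf{skip}$ have value $U$. The game $\mathsf{del}_{N\setminus\{0\}}(\mathsf{skip})$ computes the truth value of $\{0\}\in U$. For any other $L\in\mathcal G$ and any $j\in L$, consider

$$\mathsf{del}_L\Big(\mathsf{add}_{0,\{0\}}\big(\mathsf{add}_{j,\{0,j\}}(\mathsf{del}_{N\setminus L}(\mathsf{skip}))\big)\Big).$$

The innermost deletion leaves the members of $U$ that are contained in $L$, and none of them contains $0$. The two additions take effect iff one of these members contains $j$. The last deletion leaves $\mathsf{tt}$ in that case and $\mathsf{ff}$ otherwise. As $U$ is closed under union, the conjunction over all $j\in L$ computes the truth value of $L\in U$. A further conjunction over $L\in\mathcal G\cap U_k$ computes that of $U\supseteq U_k$.

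Apply this at the successors of $t$, where the induction hypothesis holds. Together with the Boolean operations, it gives for each $L\in\mathcal G$ a game $\mathsf{bit}_L$, independent of $t$. Its value at $t$ is $\mathsf{tt}$ if (1) holds for some $k,l,x,y$ with $L\in U_{x+y}$, and $\mathsf{ff}$ otherwise. The sets $L$ whose bit is true generate $\mathrm{ev}(t)$.

*Writing.* For each $L\in\mathcal G$ other than $\{0\}$, choose $j\in L$ and let

$$\mathsf{put}_L(\beta)\equiv\mathsf{add}_{j,L}(\mathsf{add}_{0,L\cup\{0\}}(\beta)).$$

This maps $\mathsf{tt}$ to $\mathrm{gen}(\{0\},L)$ and $\mathsf{ff}$ to $\mathsf{ff}$. Let

$$w_L\equiv\mathsf{del}_0(\mathsf{put}_L(\mathsf{bit}_L))\ \cup_j\ \mathsf{put}_L(!\{0\}).$$

If the bit is true, the left option has value $\mathrm{gen}(L)$, so $w_L$ has value $\mathrm{gen}(\{0\},L)$. If it is false, $j$ cannot lose on the left, so $w_L$ has value $\mathsf{tt}$.

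Let $w$ be the choice of player $0$ among all games $w_L$. Player $0$ can lose in each of them. So the value of $w$ is generated by $\{0\}$ and the other sets whose bit is true. Finally, let $\alpha\equiv w\cup_0\mathsf{bit}_{\{0\}}$. This removes the members containing $0$ exactly when the bit of $\{0\}$ is false. So $\alpha$ has value $\mathrm{ev}(t)$.

*Repetition.* At $(t,\rho)$, player $0$ chooses between playing $\alpha$ and stopping with loser set $\{0\}$. This applies $\mathsf{add}_{0,\{0\}}$ to $\mathrm{ev}(t)$. Nothing changes, because every $U_k$ in which player $0$ can lose already contains $\{0\}$. This completes the induction and shows that $H_n$ holds iff $\{0\}\in\mathrm{ev}(t)$. Each completed round moves to a proper subtree, so all plays are finite. ∎

### Proof of Lemma 5

Let $\mathcal O$ be a set of functions on finite trees.

- Two finite sets of trees are *$\mathcal O$-similar* if every $f\in\mathcal O$ has the same image on both.
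- Two trees $t,t'$ are *$\mathcal O$-alike* if they satisfy the same propositions and, for every atomic game $a$, the sets $t[a]$ and $t'[a]$ are $\mathcal O$-similar.
- $\mathcal O$ is *guided* by a function $g$ if $g$ takes at most $d$ values, and any two $\mathcal O$-alike trees that agree on $g$ agree on all of $\mathcal O$.
- $\mathcal O$ is *blind* if there are $\mathcal O$-similar sets $S^-,S^+$ and an index $k$ such that $S^+$ reaches $k$ and $S^-$ does not.

A singleton $\{g\}$ with at most $d$ values is guided by $g$. It is also blind. Since $m>d$, two trees evaluating to some $U_l$ and $U_k$ with $l<k$ agree on $g$. As $U_l\not\supseteq U_k$, their singletons serve as $S^-$ and $S^+$.

The main step is the following auxiliary lemma.

**Lemma 6 (Union).** *If $\mathcal O_1$ and $\mathcal O_2$ are blind and guided, possibly by different functions, then $\mathcal O_1\cup\mathcal O_2$ is blind.*

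*Proof.* Let $g_1,g_2$ be the guides, and let $(S_1^-,S_1^+,k)$ and $(S_2^-,S_2^+,l)$ witness blindness. For $0\le x,y<m$, form a tree $t_{xy}$ whose root satisfies only $p_{kl}$, with successors

$$t_{xy}[a^{x'}]=\begin{cases}S_1^+&x'=x\\S_1^-&x'\ne x\end{cases}\qquad\quad t_{xy}[b^{y'}]=\begin{cases}S_2^+&y'=y\\S_2^-&y'\ne y.\end{cases}$$

Then $\mathrm{ev}(t_{xy})=U_{x+y}$. Call $x+y\bmod m$ the *rank* of $t_{xy}$. Trees in the same row, where $y$ is fixed, are $\mathcal O_1$-alike. Trees in the same column, where $x$ is fixed, are $\mathcal O_2$-alike. Every row and every column contains each rank once.

In each row, mark the tree of least rank for each value of $g_1$ that occurs there. In each column, do the same for $g_2$. Each procedure marks at most $dm$ trees, and both mark all $m$ trees of rank $0$. So at most $2dm-m<m^2$ trees are marked.

Let $t$ be unmarked, of rank $r$. Its row contains a tree $t'$ of smaller rank with $g_1(t')=g_1(t)$. Its column contains a tree $t''$ of smaller rank with $g_2(t'')=g_2(t)$. By guidedness, $t$ agrees with $t'$ on $\mathcal O_1$ and with $t''$ on $\mathcal O_2$. Hence $\{t',t''\}$ and $\{t,t',t''\}$ are $(\mathcal O_1\cup\mathcal O_2)$-similar. Only the second set reaches $r$. ∎

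Now fix a formula of width at most $d$. For a subformula $P$, let $\mathcal O(P)$ be its set of observables. For a subgame $\alpha$ followed by the list $\gamma$, let $\mathcal O(\alpha,\gamma)$ consist of

- the observables of the tests in $\alpha$, and
- the functions $g_\delta$ for all lists $\delta$ on the way from $\alpha\gamma$ to $\gamma$, both included.

**Step 1: $\mathcal O(P)$ is guided by a constant, and $\mathcal O(\alpha,\gamma)$ is guided by $g_\gamma$.** The proof is by simultaneous induction. Let $t,t'$ be $\mathcal O(\alpha,\gamma)$-alike with $g_\gamma(t)=g_\gamma(t')$. By induction, they agree on all tests in $\alpha$. For every list $a_i\delta$ occurring before $\gamma$, the function $g_\delta$ has the same image on $t[a]$ and $t'[a]$. So either both sets are empty or Lemma 2 applies, and in both cases $t$ and $t'$ agree on $g_{a_i\delta}$.

Start the claim game from any other list of $\mathcal O(\alpha,\gamma)$, once at $t$ and once at $t'$. The two games offer the same moves, without leaving $t$ and $t'$, until they reach $\gamma$ or a list beginning with an atomic game. At those lists, the same claims are winning in both. Plays that never get there, finite or infinite, have the same winner in both.

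The winning condition ignores finite prefixes. So Prover can copy a winning strategy from one game to the other until such a list is reached, and switch to a winning strategy there. Thus the same claims are winning at the start, and the values agree. With ghosts, the same argument applies to each ghost valuation, since ghost assignments do not leave the current tree.

For formulas, propositions and Boolean connectives are immediate. For a modality with game $\alpha$, alike trees agree on the goals by induction. So they agree on $g_\varepsilon$, then on $\mathcal O(\alpha,\varepsilon)$, and then on the truth of the modality.

**Step 2: all these sets are blind.** This is another simultaneous induction, using the following decompositions.

| Game $\alpha$ | $\mathcal O(\alpha,\gamma)$ |
|---|---|
| atomic game or ghost assignment | $\{g_\gamma\}\cup\{g_{\alpha\gamma}\}$ |
| $?_LP$ | $(\mathcal O(P)\cup\{g_\gamma\})\cup\{g_{\alpha\gamma}\}$ |
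| $\beta\cup_i\beta'$ | $(\mathcal O(\beta,\gamma)\cup\mathcal O(\beta',\gamma))\cup\{g_{\alpha\gamma}\}$ |
| $\beta;\beta'$ | $\mathcal O(\beta,\beta'\gamma)\cup\mathcal O(\beta',\gamma)$ |
| $\beta^{*i,L}$ | $\mathcal O(\beta,\alpha\gamma)\cup\{g_\gamma\}$ |

The fourth row uses $g_{(\beta;\beta')\gamma}=g_{\beta\beta'\gamma}$. Each constituent is a singleton, or is guided by Step 1 and blind by induction. The two parenthesized unions are guided by $g_\gamma$. So Lemma 6 applies to every union in the table.

For an atomic formula, $\mathcal O(P)$ is a singleton. For a Boolean combination, take the union of the sets of its immediate subformulas. For a modality, take the union of the sets of its goals and then add $\mathcal O(\alpha,\varepsilon)$. Every partial union is guided by a constant, so Lemma 6 applies each time. It applies once more to add the truth value of $P$ itself.

**Step 3: separation.** Let $P$ be the whole formula, and let $(S^-,S^+,k)$ witness that $\mathcal O(P)$ is blind. Let $t^\pm$ have a root satisfying only $p_{k0}$, with $t^\pm[a^1]=S^\pm$, the same leaf as $b^0$-successor, and no other successors. These trees are $\mathcal O(P)$-alike, so by Step 1 they agree on $P$. But $\mathrm{ev}(t^+)=\mathsf{tt}$ and $\mathrm{ev}(t^-)=\mathsf{ff}$, so they disagree on $H_n$. ∎

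### Proof of Theorem 2

The inclusions were shown in Section 4.3 and Theorem 1. Formulas of $\mathsf{GL}$ have width at most $2=d_1$, so by Lemma 5 none agrees with $H_2$ on finite trees. Formulas of $\mathsf{eGL}_{n-1}$ have width at most $d_{n-1}$, so none agrees with $H_n$. ∎

### Proof of Theorem 3

The upper bound is Lemma 3. For the lower bound, let $r=\lceil(n-1)/2\rceil$. Different collections of $r$-element sets generate different families, so

$$\log_2d_{n-1}\ \ge\ \binom{n-1}{r}\ \ge\ \frac{2^{n-1}}{n}.$$

If $b\le n-1-\log_2n$, every $\mathsf{GL}[b]$ formula therefore has width at most $2^{2^b}\le d_{n-1}$. By Lemma 5, it is not equivalent to $H_n$. ∎

### Proof of Corollary 2

Hybrid instances are Kripke structures, so all translations remain correct. Each lower bound provides a finite tree on which two given formulas differ. Number its nodes and use a single real variable $x$. Interpret $a$ as the choice of the programs $?x=u;\ x:=v$ over all $a$-edges $(u,v)$, or as $?\bot$ if there are none. Interpret $p$ as the disjunction of $x=u$ over the nodes $u$ satisfying $p$. From a state in which $x$ is the number of the root, the reachable part of this instance is a copy of the tree. So the two formulas differ there. ∎
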